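# One Random ReLU Layer Separates Data at Nearly Optimal Width and Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosal, Mahankali and Sun showed that one random ReLU layer makes two $\delta$-separated subsets of a ball of radius $R$ in $\mathbb R^d$ linearly separable. Their width grows like $(R/\delta)^{2d}$, and their margin is exponentially small in the number of points. We show that for fixed $d$ the correct width is $(\lambda/R)(R/\delta)^d$ up to logarithmic factors, where $\lambda$ is the maximal bias, and we determine the worst-case margin up to a constant. We also prove dimension-free bounds for arbitrary sets that are nearly linear in a covering number. For $N$ points they give width $n\approx\lambda N/\delta$ and margin $\sqrt{n\delta^3/(\lambda N)}$, both optimal up to logarithmic factors. A single draw of the layer works for all labelings at once. The proofs combine Fourier analysis, a dimension-free transport inequality and an empirical process bound.

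## 1. Introduction

A frozen random layer followed by a linear classifier is one of the cheapest nonlinear models. It can classify without error only if the layer makes the classes linearly separable. Its cost is then governed by the width, and its robustness by the margin. Following Dirksen, Genzel, Jacques and Stollenwerk [9] and Ghosal, Mahankali and Sun [10], we study these two quantities.

**Question 1.1.** Let $X^+,X^-\subset\mathbb R^d$ be bounded and *$\delta$-separated*, meaning that $\|x-y\|\ge\delta$ whenever $x\in X^+$ and $y\in X^-$. How wide must a random ReLU layer $\Phi$ be for a hyperplane to separate $\Phi(X^+)$ from $\Phi(X^-)$? How large is the *margin*, the distance from that hyperplane to $\Phi(X^+\cup X^-)$?

Sufficient widths for one layer were found in [10]. We give smaller widths and much larger margins, and we prove bounds in the opposite direction that nearly match them.

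### 1.1. Setup and Notations

Write $\mathbb B^d$ for the closed Euclidean unit ball, $\beta_d$ for its volume, and $\mathbb B(z,r)=z+r\mathbb B^d$. Throughout, $d\ge2$, $0<\delta\le2R$ and $\eta\in(0,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For $\theta=(v,b)$ let $\varphi_\theta(x)=(v^\top x+b)_+$. As in [10], the layer is not normalized:
$$\Phi=(\varphi_{\theta_1},\dots,\varphi_{\theta_n}).$$
The $\theta_j$ are i.i.d., and $b\sim\mathrm{Unif}[-\lambda,\lambda]$ is independent of $v$. The weights are *spherical* if $v\sim\mathrm{Unif}(\mathbb S^{d-1})$ and *Gaussian* if $v\sim\mathrm N(0,I_d)$.

The Gaussian width of $X$ is $w(X)=\mathbb E\sup_{x\in X}Z^\top x$, where $Z\sim\mathrm N(0,I_d)$. A *$\rho$-net* of $X$ is a subset of $X$ within distance $\rho$ of every point of $X$. The $\sigma_j$ are independent uniform signs.

**Definition 1.2.** We call $\Phi$ an *$(X,\delta,m)$-separator* if, for every pair of nonempty $\delta$-separated sets $X^+,X^-\subset X$, the sets $\Phi(X^+)$ and $\Phi(X^-)$ are linearly separable with margin at least $m$.

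### 1.2. Main Results

The first result covers all pairs of sets in the ball simultaneously.

**Theorem 1.3.** *Suppose that the weights are spherical and $\lambda\ge R$, or Gaussian and $\lambda\ge3R\sqrt d$. Put*
$$K=1+\frac{2R}\delta,\qquad H=d^5\,\frac\lambda R\,K^d,\qquad m=\frac c{d^2}\sqrt{\frac{n\delta^3}{\lambda K^d}}.$$
*If $n\ge CH\log^3(H)\log(2/\eta)$, then $\Phi$ is an $(R\mathbb B^d,\delta,m)$-separator with probability at least $1-\eta$.*

Under the same assumptions, [10, Theorem 1.3] treats one fixed pair and requires width of order $d(\lambda/R)(8R^2/\delta^2)^d\log(N/\eta)$. There $N$ is the number of points or the mutual complexity, and the margin decays exponentially in $N$. Theorem 1.3 halves the exponent of $R/\delta$ and removes $N$ from both the width and the margin.

The second result does not involve $d$.

**Theorem 1.4.** *There is an absolute constant $c_0>0$ with the following property. Let $X\subset R\mathbb B^d$ have a $\rho$-net $\{z_1,\dots,z_N\}$ with $N\ge2$. Let the weights be Gaussian and $\lambda\ge CR\sqrt{\log(4NR/\delta)}$. Define $H$ and $m$ in either of the following ways.*

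*(i) If $\rho\le c_0\delta/\sqrt{\log N}$, let $\omega=\max_iw(X\cap\mathbb B(z_i,\rho))$ and*
$$H=\frac{\lambda N}\delta\Big(1+\frac{\omega^2}{\delta^2}\Big),\qquad m=c\sqrt{\frac{n\delta^3}{\lambda N\log^{3/2}N}}.$$

*(ii) If $\rho=\varepsilon\delta$ with $0\le\varepsilon\le1/2$, let $\alpha=1/(1-2\varepsilon^2)\in[1,2]$ and*
$$H=\frac{\lambda\,(R^2+w(X)^2)}{\delta^3}N^\alpha,\qquad m=c\sqrt{\frac{n\delta^3}{\lambda N^\alpha\log^{5/2}N}}.$$

*If $n\ge CH\log^8(H)\log(2/\eta)$, then $\Phi$ is an $(X,\delta,m)$-separator with probability at least $1-\eta$.*

If $X$ consists of $N$ points, part (i) applies with $\rho=\omega=0$ and gives $H=\lambda N/\delta$. Points of the same class may be arbitrarily close to each other.

For a general $X=X^+\cup X^-$, Sudakov's inequality [22] gives a $\delta/2$-net with $\log N\le Cw(X)^2/\delta^2$. Part (ii) then holds with
$$H\le\frac{\lambda R^2}{\delta^3}\exp\Big(\frac{Cw(X)^2}{\delta^2}\Big).\tag{1.1}$$
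The corresponding exponent in [10, Theorem 1.4] has order at least $R^2(w(X)^2+R^2)\delta^{-4}\log(4R/\delta)$.

The last result shows how little room is left.

**Theorem 1.5.** *Let $\lambda>0$.*

*(i) Let $R\ge5\delta$. Suppose that $n\le\frac\lambda{32R}(R/\delta)^d$ and the weights are spherical, or $n\le\frac\lambda{32R\sqrt d}(R/\delta)^d$ and they are Gaussian. Then some fixed $\delta$-separated pair in $R\mathbb B^d$ is made linearly separable with probability at most $1/2$.*

*(ii) Let $N\ge64$, $k=\lceil\log_2N\rceil\le d$ and $R\ge2\delta$. If the weights are Gaussian and $n\le\lambda N/(64\delta\sqrt k)$, the same conclusion holds for a pair whose union $X$ has $N$ points and satisfies $w(X)\le2\delta\sqrt k$.*

*(iii) Let $R\ge4\delta$, and let $M\le(R/(4\delta))^d$ be a positive integer. For either weight distribution, there is a $\delta$-separated pair in $R\mathbb B^d$ with $3M$ points whose best margin $m_\Phi$ satisfies $\mathbb E\,m_\Phi^2\le n\delta^3/(24\lambda M)$ for every $n$. Here $m_\Phi=0$ when separation fails.*

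Thus, for fixed $d$, Theorem 1.3 has the optimal width up to logarithms and the optimal margin up to a constant. For finite sets, Theorem 1.4(i) is optimal in both respects up to logarithms. The exponent in (1.1) is optimal up to its constant.

### 1.3. Related Works

An, Boussaid and Bennamoun [2] separated disjoint sets with two deterministic layers. Dirksen et al. [9] used two random layers. For $N$ points in the unit ball, their second layer has width $N^{\mathrm{poly}(\lambda,1/\delta)}$, and they expected that this exponent could be improved. Theorem 1.4 reduces it to one and uses a single layer. Dirksen, Finke and Genzel [8] obtained linear dependence on a covering number, with a second layer built from the data. Liu and Yang [14] treat unions of possibly unbounded convex sets with two random layers. Xu et al. [24] treat unions of subspaces with a quadratic activation.

For finite sets, the closest work is by Becchetti, Russo and Skorupinski [5]. They consider bias-free Gaussian layers and $N$ unit vectors whose pairwise angles all lie in $[\vartheta,\pi-\vartheta]$. They prove that width $O(N/\vartheta)$ gives a feature matrix of full rank. That bound has no logarithmic loss, but it gives no margin. For ReLU they obtain a margin of the same form as in Theorem 1.4(i) at width $\widetilde O(N/\vartheta^3)$. In the model with biases, we reach this margin at a width that is linear rather than cubic in the inverse separation. We also require separation only between the classes, and we allow infinite sets. The lower bounds on the width for full rank in [5] treat $N$ and $1/\vartheta$ separately, whereas Theorem 1.5(ii) involves the product.

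The exponent $d$ is familiar from $L^2$ approximation by random features [3, 13]. An $L^2$ bound, however, does not control the sign of a classifier at every point.

Several of our tools are borrowed or adapted.

- The dual form of the margin, and the use of random labels to bound it, appear in [11]. Counting dichotomies goes back to Cover [7].
- Lemma 2.2 is a bounded-bias form of the Fourier–Radon description of ReLU networks [16].
- Comparison with a localized kernel, used in Propositions 2.4 and 2.6, comes from scattered data interpolation [15]. It is related to the diagonal dominance argument in [5].
- Bounding a trace norm through the rank is standard in quantum information [6]; see also [23]. Other comparisons of Wasserstein distances with kernel norms are in [21].
- Lemma 3.1 is a variant of estimates in [17, 18]. We prove it by the ghost-sample method [4] and a lemma from [1].

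### 1.4. Proof Strategy

**Step 1: Passing to Measures.** The margin is half the infimum of $\|\int\Phi\,d\mu\|$, where $\mu=\mu^+-\mu^-$ and $\mu^\pm$ are probability measures on $X^\pm$. The expected square of this norm is $nQ(\mu)$ for a deterministic energy $Q$.

**Step 2: Bounding the Energy.** The energy controls the $L^2$ norms of smoothings of $\mu$. Smoothing at radius $\delta/2$ causes no cancellation between the classes, so $Q(\mu)$ cannot be small.

**Step 3: Removing the Dimension.** Step 2 passes from $L^1$ to $L^2$ at the cost of a volume. We write the Gaussian smoothing of $\mu$ as the diagonal of an operator of approximate rank $2N$, and this rank replaces the volume. Summing over scales gives a transport inequality.

**Step 4: Passing to Finite Width.** Bounding the contribution of each neuron by its maximum on the ball would lose a factor of at least $(R/\delta)^2$. We instead bound random signed sums of neurons in terms of $Q(\mu)$ itself. This gives $\|\int\Phi\,d\mu\|^2\ge cnQ(\mu)$ for all $\mu$ at once.

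## 2. An Infinitely Wide Layer Separates Arbitrary Sets

Call $\mu$ *balanced on $X$* if $\mu=\mu^+-\mu^-$ for finitely supported probability measures $\mu^\pm$ on $X$. Let $\mathcal M(X)$ consist of those for which the supports of $\mu^+$ and $\mu^-$ are $\delta$-separated. Define
$$F_\mu(\theta)=\int\varphi_\theta\,d\mu,\qquad Q(\mu)=\mathbb EF_\mu(\theta)^2,\qquad\Phi\mu=(F_\mu(\theta_j))_{j\le n}.$$
With $\widehat\mu(\xi)=\int e^{-i\xi^\top x}d\mu(x)$, put
$$D(s)=\mathbb E|\widehat\mu(sv)|^2,\qquad\|\mu\|_*^2=\int_0^\infty\frac{D(s)}{(s^2+\lambda^{-2})^2}\,ds.$$
For Gaussian weights,
$$D(s)=\iint e^{-s^2\|x-y\|^2/2}\,d\mu(x)\,d\mu(y).\tag{2.1}$$
In this section $X\subset R\mathbb B^d$ and $\lambda\ge R$.

### 2.1. Some Preliminary Lemmas

**Lemma 2.1.** *The best margin between $\Phi(X^+)$ and $\Phi(X^-)$ is $\frac12\inf\|\Phi(\mu^+-\mu^-)\|$, where $\mu^\pm$ range over finitely supported probability measures on $X^\pm$.*

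*Proof.* The infimum is the distance between the two convex hulls. A hyperplane with margin $m$ forces this distance to be at least $2m$. Conversely, if the distance is positive, take the perpendicular bisector of a closest pair of points in the closed hulls. ∎

**Lemma 2.2.** *Every $\mu$ balanced on $R\mathbb B^d$ satisfies*
$$\|\mu\|_*^2\le C\lambda\,(Q(\mu)+\tau),$$
*where $\tau=0$ for spherical weights and $\tau=2R^2e^{-\lambda^2/(2R^2)}$ for Gaussian weights.*

*Proof.* Fix $v$. Let $u(x)$ be the point of $[-\lambda,\lambda]$ nearest to $v^\top x$, and put
$$E=\int|v^\top x-u(x)|\,d|\mu|,\qquad\bar x=\int x\,d\mu,\qquad\widetilde F(b)=\int(u(x)+b)_+\,d\mu.$$
Then $|\widetilde F(b)-F_\mu(v,b)|\le E$. For $|u|\le\lambda$, integration by parts gives
$$s^2\int_{-\lambda}^\lambda(u+b)_+e^{isb}\,db=\big(1-is(u+\lambda)\big)e^{is\lambda}-e^{-isu}.$$
Integrate against $\mu$, which has total mass zero, and then replace $u(x)$ by $v^\top x$ on the right. For $s>0$ this yields
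$$|\widehat\mu(sv)|\le s^2\Big|\int_{-\lambda}^\lambda\widetilde F(b)e^{isb}\,db\Big|+s\big(|v^\top\bar x|+2E\big).$$
By Plancherel's theorem and $\int_0^\infty s^2(s^2+\lambda^{-2})^{-2}ds=\pi\lambda/4$,
$$\|\mu\|_*^2\le C\lambda\big(Q(\mu)+\mathbb E(v^\top\bar x)^2+\mathbb EE^2\big).$$
Since $v^\top\bar x=F_\mu(\theta)-F_\mu(-\theta)$ and $\theta$ is symmetric, $\mathbb E(v^\top\bar x)^2\le4Q(\mu)$. For spherical weights $E=0$. For Gaussian weights, Cauchy–Schwarz gives
$$\mathbb EE^2\le4\sup_{\|x\|\le R}\mathbb E(|v^\top x|-\lambda)_+^2\le4\int_0^\infty2t\,e^{-(\lambda+t)^2/(2R^2)}dt\le4\tau.\qquad∎$$

A class $\mathcal C\subset\{0,1,*\}^p$ *shatters* $J\subset[p]$ if every element of $\{0,1\}^J$ is the restriction of a member of $\mathcal C$. The next lemma and its proof are due to Alon, Hanneke, Holzman and Moran [1].

**Lemma 2.3.** *Suppose that $\mathcal C$ shatters no set of size greater than $V$. Then there is a list of at most $(p+1)^{V\log_2(p+1)}$ vectors in $\{0,1\}^p$ such that each $f\in\mathcal C$ agrees with one of them wherever $f\ne*$.*

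*Proof.* Let $s(\mathcal C)\le(p+1)^V$ count the shattered sets, and let $\mathcal C_{j,y}=\{f\in\mathcal C:f_j=y\}$. Then $s(\mathcal C)\ge s(\mathcal C_{j,0})+s(\mathcal C_{j,1})$. Indeed, a set shattered by either subclass omits $j$, and if both shatter $J$, then $\mathcal C$ also shatters $J\cup\{j\}$.

Given $f$, scan $j=1,\dots,p$, and let $y$ maximize $s(\mathcal C_{j,y})$, with a fixed rule for ties. If $f_j\in\{y,*\}$, output $y$. Otherwise record $j$, output $1-y$, and replace $\mathcal C$ by $\mathcal C_{j,1-y}$. Each replacement keeps $f$ in the class and at least halves $s$. Hence at most $V\log_2(p+1)$ indices are recorded, and they determine the output. ∎

### 2.2. Bounding the Energy in Fixed Dimension

Let $k_r$ be the probability density on $\mathbb R^d$ proportional to $(1-\|x\|^2/r^2)_+^{3/2}$.

**Proposition 2.4.** *Let the weights be spherical and $\mu\in\mathcal M(R\mathbb B^d)$. For $0<r\le2\lambda$,*
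$$\beta_dr^d\,\|\mu*k_r\|_{L^2}^2\le Cd^4\lambda r^{-3}Q(\mu).\tag{2.2}$$
*Consequently, $Q(\mu)\ge c\delta^3/(d^4\lambda K^d)$.*

*Proof.* Put $\nu=(d+3)/2$. By [19, Chapter IV, Theorem 4.15],
$$\widehat{k_r}(\xi)=\Gamma(\nu+1)\Big(\frac2{r\|\xi\|}\Big)^\nu J_\nu(r\|\xi\|),$$
where the Bessel function satisfies $|J_\nu|\le1$. For $s=\|\xi\|$ it follows that
$$|\widehat{k_r}(\xi)|^2s^{d-1}\le4\,\Gamma(\nu+1)^2(2/r)^{d+3}(s^2+\lambda^{-2})^{-2}.$$
Here we use the formula when $s\ge1/\lambda$. When $s<1/\lambda$, we use $|\widehat{k_r}|\le1$ and $\lambda^{1-d}\le(2/r)^{d+3}\lambda^4$.

Apply Plancherel's theorem in polar coordinates, with $\beta_d=\pi^{d/2}/\Gamma(d/2+1)$:
$$\beta_dr^d\|\mu*k_r\|_{L^2}^2\le\frac{d\beta_d^2}{(2\pi)^d}\cdot4\,\Gamma(\nu+1)^2\,\frac{2^{d+3}}{r^3}\|\mu\|_*^2=32d\,\frac{\Gamma(d/2+5/2)^2}{\Gamma(d/2+1)^2}\,\frac{\|\mu\|_*^2}{r^3}.$$
The quotient of squared Gamma functions is at most $Cd^3$, so Lemma 2.2 gives (2.2).

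For $r=\delta/2$, the densities $\mu^\pm*k_r$ are never both positive, and they vanish outside $Kr\mathbb B^d$. Hence
$$4=\|\mu*k_r\|_{L^1}^2\le K^d\beta_dr^d\|\mu*k_r\|_{L^2}^2,$$
and the second claim follows from (2.2). ∎

### 2.3. Bounding the Energy Without the Dimension

For balanced $\mu$, let $W_1(\mu)=\sup\int g\,d\mu$, the supremum being over 1-Lipschitz functions $g$ on $\mathbb R^d$. This is the Wasserstein distance between $\mu^+$ and $\mu^-$. Taking $g=\operatorname{dist}(\cdot,\operatorname{supp}\mu^-)$ shows that $W_1(\mu)\ge\delta$ on $\mathcal M(X)$.

**Theorem 2.5.** *There is an absolute constant $C_1\ge2$ with the following property. Let the weights be Gaussian, and let $X$ have a $\rho$-net of size $N\ge2$, where $0<\rho\le R$. Then every $\mu$ balanced on $X$ satisfies*
$$W_1(\mu)\le C_1\sqrt{\log N}\,\Big(\rho+\sqrt{N/\rho}\;\|\mu\|_*\Big).$$

*Proof.* Let $\gamma_r$ be the density of $\mathrm N(0,r^2I_d)$, and let $z_1,\dots,z_N$ be the net.

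**Step 1: Comparing $L^1$ and $L^2$.** We claim that for all $r>0$,
$$\|\mu*\gamma_r\|_{L^1}\le2\sqrt{N\,D\big(1/(\sqrt2r)\big)}+\frac{\rho^2}{2r^2}.\tag{2.3}$$
The unit vectors $\psi_x=\sqrt{\gamma_r(\cdot-x)}\in L^2(\mathbb R^d)$ satisfy $\langle\psi_x,\psi_y\rangle^2=e^{-\|x-y\|^2/(4r^2)}$. Consider the finite-rank operator
$$T=\int\psi_x\otimes\psi_x\,d\mu(x).$$
By (2.1), $\|T\|_{\rm HS}^2=D(1/(\sqrt2r))$. If $S$ is multiplication by the sign of $\mu*\gamma_r$, then
$$\|\mu*\gamma_r\|_{L^1}=\operatorname{tr}(ST)\le\|T\|_{\rm tr}.$$

Let $P$ be the orthogonal projection onto the span of the $\psi_{z_i}$, and write
$$T=PT+(I-P)TP+(I-P)T(I-P).$$
The first two terms have rank at most $N$, so each has trace norm at most $\sqrt N\|T\|_{\rm HS}$. The third has trace norm at most $\int\|(I-P)\psi_x\|^2d|\mu|$. If $\|x-z_i\|\le\rho$, then
$$\|(I-P)\psi_x\|^2\le1-\langle\psi_x,\psi_{z_i}\rangle^2\le\rho^2/(4r^2).$$
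This proves (2.3).

**Step 2: Choosing the Scales.** Let $L\ge0$ be minimal with $2^L\rho\ge R$. For $0\le l\le L$, let $r_l$ minimize $D(1/(\sqrt2r))$ over $r\in[2^l\rho,2^{l+1}\rho]$. Then $r_l\le r_{l+1}\le4r_l$ and $R\le r_L\le4\lambda$.

On the $l$-th range, $s=1/(\sqrt2r)$ fills an interval of length at least $c/r_l$, on which $(s^2+\lambda^{-2})^{-2}\ge cr_l^4$. Thus $D(1/(\sqrt2r_l))\le Cr_l^{-3}\|\mu\|_*^2$, and (2.3) gives
$$\|\mu*\gamma_{r_l}\|_{L^1}\le C\sqrt N\,r_l^{-3/2}\|\mu\|_*+4^{-l}.\tag{2.4}$$

**Step 3: Rounding to the Net.** Let $z(y)$ be the net point nearest to $y$, with ties broken by index. Fix $x\in X$ and $i$ with $\|x-z_i\|\le\rho$. For $Z\sim\mathrm N(0,I_d)$ put
$$\Delta_r=\|z(x+rZ)-x\|,\qquad U=\max_{j\ne i}\frac{|Z^\top(z_j-z_i)|}{\|z_j-z_i\|}.$$
The point $z(x+rZ)$ is at least as close to $x+rZ$ as $z_i$ is. Expanding the squares gives
$$\Delta_r^2\le\rho^2+2rZ^\top\big(z(x+rZ)-z_i\big)\le\rho^2+2rU(\Delta_r+\rho).$$
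Hence $\Delta_r\le\rho+2rU$. Let $a_l=\sqrt{2\log(4^lN)}\ge1$. Since $\mathbb P(U>a)\le Ne^{-a^2/2}$, we obtain
$$\mathbb E(\Delta_r-\rho-2ra_l)_+\le2r\,4^{-l}.\tag{2.5}$$

**Step 4: Summing over Scales.** Let $g$ be 1-Lipschitz. We may assume $g(0)=0$. Put $f(y)=g(z(y))$, so that $|f|\le R$. Set $h_L=f$. For $l<L$, set $h_l=f-f*\gamma_{t_l}$, where $t_l^2=r_{l+1}^2-r_l^2$ and $f*\gamma_0=f$. Then
$$f*\gamma_{r_0}=\sum_{l=0}^Lh_l*\gamma_{r_l}.$$
For $x\in X$, (2.5) gives $|g(x)-f*\gamma_{r_0}(x)|\le\mathbb E\Delta_{r_0}\le C\rho\sqrt{\log N}$.

Let $Z'$ be an independent copy of $Z$. For $l<L$,
$$|h_l(x+r_lZ)|\le\mathbb E_{Z'}\big[\|z(x+r_lZ)-x\|+\|z(x+r_lZ+t_lZ')-x\|\big].$$
The two distances are distributed as $\Delta_{r_l}$ and $\Delta_{r_{l+1}}$. By Jensen's inequality and (2.5),
$$\mathbb E\big(|h_l(x+r_lZ)|-12r_la_l\big)_+\le10r_l4^{-l}.$$
This also holds for $l=L$, because $|h_L|\le r_L$. Truncating $h_l$ at height $12r_la_l$ therefore gives
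$$\int h_l*\gamma_{r_l}\,d\mu\le12r_la_l\|\mu*\gamma_{r_l}\|_{L^1}+20r_l4^{-l}.$$
Now use (2.4) and $a_l\le C\sqrt{(l+1)\log N}$:
$$\int g\,d\mu\le C\sqrt{\log N}\sum_{l\ge0}\sqrt{l+1}\,\Big(2^{-l}\rho+2^{-l/2}\sqrt{N/\rho}\,\|\mu\|_*\Big).$$
Both series converge. ∎

For coarser nets we argue directly.

**Proposition 2.6.** *Let the weights be Gaussian, and let $X$ have a $\rho$-net of size $N\ge2$, where $\rho=\varepsilon\delta$ and $0\le\varepsilon\le1/2$. With $\alpha=1/(1-2\varepsilon^2)$, every $\mu\in\mathcal M(X)$ satisfies*
$$\|\mu\|_*^2\ge\frac{c\delta^3}{N^\alpha\log^{5/2}N}.$$

*Proof.* Partition $X$ into $N$ cells, each contained in a ball of radius $\rho$. Two i.i.d. points in one cell have mean squared distance at most $2\rho^2$. Apply Jensen's inequality in each cell, and then Cauchy–Schwarz to the cell masses. This gives
$$\iint e^{-s^2\|x-y\|^2/2}\,d\mu^+(x)\,d\mu^+(y)\ge e^{-s^2\rho^2}/N,$$
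and the same bound for $\mu^-$. By (2.1) and separation,
$$D(s)\ge2e^{-s^2\rho^2}/N-2e^{-s^2\delta^2/2}.$$

Define $s_0>0$ by $s_0^2\delta^2=2\alpha\log(2N)$. For $s\ge s_0$, the right side is at least $e^{-s^2\rho^2}/N$. On the interval $[s_0,s_0+1/(\delta^2s_0)]$ we have
$$s^2\rho^2\le(\alpha-1)\log(2N)+1,\qquad s^2+\lambda^{-2}\le8s_0^2.$$
Integrating over this interval gives $\|\mu\|_*^2\ge cN^{-\alpha}\delta^{-2}s_0^{-5}$. ∎

## 3. Generalization to Finite Width and Its Limits

We use three standard facts from [12].

- **Contraction.** If the $\psi_j$ are 1-Lipschitz with $\psi_j(0)=0$, and $T$ is bounded, then for $p\ge1$,
$$\mathbb E\sup_{t\in T}\Big|\sum_j\sigma_j\psi_j(t_j)\Big|^p\le2^p\,\mathbb E\sup_{t\in T}\Big|\sum_j\sigma_jt_j\Big|^p.$$
- **Kahane–Khintchine inequality.** In any seminormed space and for $p\ge1$, $(\mathbb E\|\sum\sigma_jx_j\|^p)^{1/p}\le C\sqrt p\,\mathbb E\|\sum\sigma_jx_j\|$.
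- **Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

The quantities $F_\mu$, $Q(\mu)$ and $W_1(\mu)$ are continuous in the atoms and weights of $\mu$. Suprema over measures can therefore be restricted to countable families.

### 3.1. Passing to Finitely Many Neurons

**Lemma 3.1.** *Let $n\ge2$ and $A>0$. Let $\theta_1,\dots,\theta_{2n}$ be i.i.d., and let $\mathcal F$ be a countable class of real measurable functions. Suppose that with probability at least $15/16$,*
$$\mathbb E_\sigma\sup_{F\in\mathcal F}\Big|\sum_{j\in J}\sigma_jF(\theta_j)\Big|\le A\sqrt{|J|}\quad\text{for all }J\subset[2n].\tag{3.1}$$
*Then with probability at least $3/4$, every $F\in\mathcal F$ satisfies*
$$\mathbb E\min(F^2,A^2)\le\frac Cn\Big(\sum_{j\le n}F(\theta_j)^2+A^2\log^3n\Big).$$

*Proof.* We may assume $\mathcal F=-\mathcal F$, so it suffices to treat positive parts. For $1\le l\le L=\lceil\log_2n\rceil$, put $t_l=2^{-l}A$ and $q_l=C_24^l\log^2n$, where $C_2$ is a large absolute constant. Define
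$$I_l(F)=\#\{j\le n:F(\theta_j)>t_l\},\qquad I_l'(F)=\#\{j>n:F(\theta_j)\ge2t_l\}.$$

**Step 1: Using the Second Half of the Sample.** Let $\mathcal B$ be the event that $n\mathbb P(F\ge2t_l)>6I_l(F)+2q_l$ for some $F$ and $l$. Let $\mathcal B'$ be the event that $I_l'(F)>3I_l(F)+q_l$ for some $F$ and $l$.

Condition on a first half for which $\mathcal B$ holds, and fix a witness $F,l$. Then $I'_l(F)$ is binomial with mean at least $8$. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$. Thus $\mathbb P(\mathcal B)\le2\mathbb P(\mathcal B')$.

**Step 2: Bounding $\mathbb P(\mathcal B')$.** Fix a level $l$ and a sample satisfying (3.1). Encode $F$ by the vector whose $j$-th entry is $1$ if $F(\theta_j)\ge2t_l$, is $0$ if $F(\theta_j)\le t_l$, and is $*$ otherwise.

If $J$ is shattered, then for each $\sigma$ some $F$ has $\sigma_j(F(\theta_j)-3t_l/2)\ge t_l/2$ for all $j\in J$. Summing over $J$ and averaging over $\sigma$ gives $|J|t_l/2\le A\sqrt{|J|}$. Hence $|J|\le4^{l+1}$. Lemma 2.3 provides a list of at most $\exp(C4^l\log^2n)$ sets such that, for each $F$, some listed set $S$ satisfies
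$$\{j:F(\theta_j)\ge2t_l\}\subset S\subset\{j:F(\theta_j)>t_l\}.$$

Now swap each pair $\theta_j,\theta_{n+j}$ independently with probability $1/2$. This preserves the law of the sample. If $\mathcal B'$ occurs at level $l$ after the swaps, then some listed $S$ has $a$ elements in the first half and $a'>3a+q_l$ in the second. In particular, $|S|>q_l$ and $a'-a>|S|/2$.

For fixed $S$, the difference $a'-a$ is a sum of at most $|S|$ independent signs. By Hoeffding's inequality, this event has probability at most $e^{-q_l/8}$. For large $C_2$ we conclude that
$$\mathbb P(\mathcal B')\le\frac1{16}+\sum_l\exp\big(C4^l\log^2n-q_l/8\big)\le\frac18.$$

**Step 3: Summing over Levels.** Pointwise,
$$\min(F_+^2,A^2)\le4t_L^2+16\sum_lt_l^2\mathbf 1\{F\ge2t_l\},\qquad\sum_lt_l^2\mathbf 1\{F>t_l\}\le\tfrac43F^2.$$
Outside $\mathcal B$, take expectations in the first inequality and use $n\mathbb P(F\ge2t_l)\le6I_l(F)+2q_l$. The second inequality bounds $\sum_lt_l^2I_l(F)$ by $\frac43\sum_{j\le n}F(\theta_j)^2$. Finally, $t_L\le A/n$ and $\sum_lt_l^2q_l\le CA^2\log^3n$. ∎

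We first apply this lemma to spherical weights.

**Proposition 3.2.** *Let the weights be spherical, let $\lambda\ge R$, and let $H$ be as in Theorem 1.3. If $n\ge2$ and $n\ge CH\log^3n$, then with probability at least $3/4$,*
$$\|\Phi\mu\|^2\ge cnQ(\mu)\quad\text{for all }\mu\in\mathcal M(R\mathbb B^d).$$

*Proof.* We show that $\mathcal F=\{F_\mu/\sqrt{Q(\mu)}\}$ satisfies (3.1) for every sample, with
$$A^2=Cd^{9/2}(\lambda/\delta)K^{d-1}\le CH.$$
The case $|J|=1$ then gives $|F|\le A$ for all $F\in\mathcal F$. So $\mathbb E\min(F^2,A^2)=1$, and Lemma 3.1 proves the proposition.

**Step 1: Decomposing a Neuron.** Put $r_l=2^l\delta/2$, and let $L\ge0$ be minimal with $r_L\ge R$. Then $r_L\le2\lambda$. For $0\le l\le L$ define
$$h_{\theta,l}=\varphi_\theta-\varphi_\theta*k_{r_l}.$$
This is a 1-Lipschitz function of $v^\top x+b$, bounded by $r_l$. Since $k_{r_l}$ is even, it vanishes when $|v^\top x+b|\ge r_l$.

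Set $h_{\theta,-1}=0$, $h_{\theta,L+1}=\varphi_\theta-\varphi_\theta(0)$, and $g_{\theta,l}=h_{\theta,l+1}-h_{\theta,l-1}$. For $0\le l<L$,
$$h_{\theta,l+1}*k_{r_l}-h_{\theta,l}*k_{r_{l+1}}=\varphi_\theta*k_{r_l}-\varphi_\theta*k_{r_{l+1}}.$$
Summing these identities and integrating against $\mu$ gives
$$F_\mu(\theta)=\int h_{\theta,0}\,d\mu+\sum_{l=0}^L\langle g_{\theta,l},\mu*k_{r_l}\rangle.\tag{3.2}$$

The function $\mu*k_{r_l}$ is supported in $B_l=(R+r_l)\mathbb B^d$. A slab of width $4r_l$ meets $B_l$ in volume at most
$$4r_l\beta_{d-1}(R+r_l)^{d-1}\le V_l:=C\sqrt d\,K^{d-1}\beta_dr_l^d.$$
By (2.2),
$$r_l^2V_l\,\frac{\|\mu*k_{r_l}\|_{L^2}^2}{Q(\mu)}\le\frac{Cd^{9/2}K^{d-1}\lambda}{r_l}.\tag{3.3}$$

**Step 2: Bounding the Smooth Terms.** On $B_l$, the function $g_{\theta,l}$ is bounded by $3r_l$ and vanishes outside a slab of width $4r_l$. For $l=L$, this holds because $B_L$ has radius at most $2r_L$. Thus
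$$\mathbb E_\sigma\Big\|\sum_{j\in J}\sigma_jg_{\theta_j,l}\Big\|_{L^2(B_l)}^2\le9|J|r_l^2V_l.$$
By Cauchy–Schwarz and (3.3), the $l$-th summand of (3.2) contributes at most $C(|J|d^{9/2}K^{d-1}\lambda/r_l)^{1/2}$ to (3.1). These bounds form a geometric series.

**Step 3: Bounding the Remaining Term.** Let $G=\sum_{j\in J}\sigma_jh_{\theta_j,0}$ and $G^*(y)=\sup_{x\in\mathbb B(y,r_0)}|G(x)|$. Then $|G|\le G^**k_{r_0}$. Separation gives $|\mu|*k_{r_0}=|\mu*k_{r_0}|$, and therefore
$$\Big|\int G\,d\mu\Big|\le\|G^*\|_{L^2(B_0)}\|\mu*k_{r_0}\|_{L^2}.$$

Only the indices in $J_y=\{j\in J:|v_j^\top y+b_j|\le2r_0\}$ contribute to $G$ on $\mathbb B(y,r_0)$. Contraction, applied to $G(x)-G(y)$, gives
$$\mathbb E_\sigma G^*(y)^2\le2\mathbb E_\sigma G(y)^2+8r_0^2\,\mathbb E_\sigma\Big\|\sum_{j\in J_y}\sigma_jv_j\Big\|^2\le10r_0^2|J_y|.$$
Also $\int_{B_0}|J_y|\,dy\le|J|V_0$. By (3.3), this term obeys the same bound as the summand $l=0$ in Step 2. This proves (3.1). ∎

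For Gaussian weights we use a seminorm. Given sets $Y_1,\dots,Y_M$, points $y_i$ and radii $s_i>0$ with $y_i\in Y_i\subset\mathbb B(y_i,s_i)$, define
$$[G]=\max_{i\le M}\sup_{x\in Y_i}\frac{|G(x)-G(y_i)|}{s_i},\qquad\Omega=\max_{i\le M}\frac{w(Y_i)}{s_i}.$$

**Proposition 3.3.** *Let the weights be Gaussian, and let $\mathcal N$ be a family of multiples of balanced measures. Suppose that each $\mu\in\mathcal N$ satisfies $Q(\mu)\ge\kappa>0$ and $|\int G\,d\mu|\le[G]$ for all functions $G$. If $n\ge2$ and*
$$n\ge C\kappa^{-1}(1+\Omega^2)\log^5(Mn),$$
*then with probability at least $3/4$, $\|\Phi\mu\|^2\ge cnQ(\mu)$ for all $\mu\in\mathcal N$.*

*Proof.* Put $\Lambda=\log(Mn)$ and $|v|_i=\sup_{x\in Y_i}|v^\top(x-y_i)|/s_i$. Then $|v|_i\le\|v\|$ and $\mathbb E|v|_i\le2\Omega$.

The quantity $\mathbb E_\sigma|\sum_{j\in J}\sigma_jv_j|_i$ is a 1-Lipschitz function of $(v_j)_{j\in J}$, with mean at most $2\Omega\sqrt{|J|}$. There are at most $M(2n)^k$ pairs $(i,J)$ with $|J|=k$. By Gaussian concentration and a union bound, with probability at least $15/16$,
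$$\mathbb E_\sigma\Big|\sum_{j\in J}\sigma_jv_j\Big|_i\le(2\Omega+C\sqrt\Lambda)\sqrt{|J|}\quad\text{for all }i\text{ and }J\subset[2n].$$

Let $G=\sum_{j\in J}\sigma_j\varphi_{\theta_j}$. By contraction, each of the $M$ suprema in $[G]$ has $\sigma$-expectation at most twice this bound. Bound their maximum by their $\ell^p$ norm with $p=1+\log M$, and apply the Kahane–Khintchine inequality. This gives
$$\mathbb E_\sigma[G]\le A\sqrt{|J|},\qquad A=C\Lambda(1+\Omega).$$
Hence $\{F_\mu:\mu\in\mathcal N\}$ satisfies the hypothesis of Lemma 3.1.

To remove the truncation, note that $|F_\mu(\theta)|\le[\varphi_\theta]\le V:=\max_i|v|_i$. Since $\mathbb P(V>2\Omega+u)\le Me^{-u^2/2}$, enlarging the constant in $A$ ensures $\mathbb E(V-A)_+^2\le1/n$. On the event of Lemma 3.1,
$$Q(\mu)\le2\mathbb E\min(F_\mu^2,A^2)+\frac2n\le\frac Cn\|\Phi\mu\|^2+\frac Cn(1+\Omega^2)\Lambda^5.$$
By the assumption on $n$, the last term is at most $\kappa/2\le Q(\mu)/2$. ∎

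### 3.2. Proof of Theorems 1.3 and 1.4

It suffices to succeed with constant probability. Suppose that a layer of width $n_0$ satisfies $\|\Phi\mu\|^2\ge n_0q(\mu)$ for all $\mu\in\mathcal M(X)$ with probability at least $1/2$, where $q\ge0$ is deterministic.

Split a layer of width $n\ge16n_0\log(2/\eta)$ into $\lfloor n/n_0\rfloor$ disjoint blocks of width $n_0$. By Hoeffding's inequality, at least a quarter of the blocks succeed with probability at least $1-\eta$. Squared norms add over blocks, so on this event
$$\|\Phi\mu\|^2\ge nq(\mu)/8\quad\text{for all }\mu\in\mathcal M(X).\tag{3.4}$$
Lemma 2.1 turns (3.4) into a margin bound for every $\delta$-separated pair in $X$.

*Proof of Theorem 1.3.* Take $n_0=\lceil CH\log^3H\rceil$. For spherical weights, Propositions 2.4 and 3.2 give (3.4) with $q=c\delta^3/(d^4\lambda K^d)$.

For Gaussian weights we reduce to the spherical case by homogeneity, as in [10]. Put $\lambda'=\lambda/(3\sqrt d)\ge R$. Retain a neuron if
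$$\sqrt d/2\le\|v\|\le3\sqrt d\qquad\text{and}\qquad|b|\le\lambda'\|v\|.$$
By the Paley–Zygmund and Markov inequalities, the first condition has probability at least $3/16-1/9$. Given such a $v$, the second has probability $\lambda'\|v\|/\lambda\in[1/6,1]$. So among $Cn_0$ neurons, at least $n_0$ are retained with probability at least $3/4$.

Conditional on which neurons are retained, their parameters $\theta/\|v\|$ are i.i.d. spherical with maximal bias $\lambda'\le\lambda$. Moreover, $\varphi_\theta=\|v\|\varphi_{\theta/\|v\|}$ with $\|v\|\ge1/2$. Apply the spherical case to the first $n_0$ retained neurons. The overall success probability is at least $9/16$, so (3.4) holds with the same $q$ after adjusting constants. ∎

*Proof of Theorem 1.4.* In both cases $H\ge N$. Take $n_0=\lceil CH\log^8H\rceil$. The assumption on $\lambda$ gives
$$\lambda\tau\le2R^3e^{-\lambda^2/(4R^2)}\le c'\delta^3N^{-5},\tag{3.5}$$
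where $c'$ can be made as small as we wish by increasing the constant in that assumption.

**Case (i).** Let $c_0=1/(2C_1)$, and apply Theorem 2.5 with radius $c_0\delta/\sqrt{\log N}\le R$. For $\mu\in\mathcal M(X)$, the first term in its bound equals $\delta/2\le W_1(\mu)/2$. Hence
$$\|\mu\|_*^2\ge\frac{c\delta\,W_1(\mu)^2}{N\log^{3/2}N}.$$
By (3.5) and $W_1(\mu)\ge\delta$, the term $\tau$ in Lemma 2.2 can be absorbed. This gives
$$Q(\mu)\ge\frac{c\delta\,W_1(\mu)^2}{\lambda N\log^{3/2}N}\ge\frac{c\delta^3}{\lambda N\log^{3/2}N}.\tag{3.6}$$

Define $[G]$ using two kinds of sets:

- each pair $\{z_i,z_j\}$ with $i<j$, with base point $z_i$ and radius $\|z_i-z_j\|$;
- each cell $X\cap\mathbb B(z_i,\rho)$, with base point $z_i$ and radius $\delta$.

Then $M\le N^2$ and $\Omega\le\max(1,\omega/\delta)$. The restriction of $G$ to the net is $[G]$-Lipschitz, so it has a $[G]$-Lipschitz extension $\widetilde G$ to $\mathbb R^d$. On $X$ we have $|G-\widetilde G|\le(\delta+\rho)[G]\le2\delta[G]$. Therefore
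$$\Big|\int G\,d\mu\Big|\le(W_1(\mu)+4\delta)[G]\le5W_1(\mu)[G].$$
By (3.6), Proposition 3.3 applies at width $n_0$ to the measures $\mu/(5W_1(\mu))$, with $\kappa=c\delta/(\lambda N\log^{3/2}N)$. Thus (3.4) holds with $q=cQ$, and (3.6) gives the stated margin.

**Case (ii).** Proposition 2.6, Lemma 2.2 and (3.5) give
$$Q(\mu)\ge q_0:=\frac{c\delta^3}{\lambda N^\alpha\log^{5/2}N}\quad\text{for all }\mu\in\mathcal M(X).$$
Define $[G]$ using the single set $Y_1=X$, with any base point in $X$ and radius $2R$. Then $\Omega=w(X)/(2R)$ and $|\int G\,d\mu|\le4R[G]$. Proposition 3.3 applies at width $n_0$ to the measures $\mu/(4R)$, with $\kappa=q_0/(16R^2)$. Again (3.4) holds with $q=cQ$. ∎

### 3.3. Proof of Theorem 1.5

We use the volume bound: $r\mathbb B^k$ contains at least $(r/s)^k$ points at mutual distance at least $s$.

*Proof of Parts (i) and (ii).* Let $X$ consist of $N$ points at mutual distance at least $\delta$, lying in a subspace of dimension $k$, where $N\ge8(k+1)$.

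A neuron is affine on $X$ unless $-b$ lies between $\min_Xv^\top x$ and $\max_Xv^\top x$. This has probability at most $p$, where $p=R/\lambda$ for spherical weights and $p=w(X)/\lambda$ for Gaussian weights. Suppose that $n\le N/(32p)$. By Markov's inequality, with probability at least $3/4$, at most $N/8$ neurons fail to be affine on $X$.

On this event, the affine functions of $\Phi$ restrict to a space of functions on $X$ of dimension at most $N/8+k+1\le N/4$. The signs of such a space have VC dimension at most $N/4$. By the Sauer–Shelah lemma [20] and Hoeffding's inequality, the number of separable labelings is at most
$$\sum_{i\le N/4}\binom Ni\le2^Ne^{-N/8}\le2^N/4.$$
A uniformly random labeling, independent of $\Phi$, is therefore separable with probability at most $1/2$. Hence some fixed labeling has this property. Both of its classes are nonempty, because constant labelings are always realized.

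For (i), take $k=d$ and $N\ge(R/\delta)^d\ge5^d\ge8(d+1)$ points in $R\mathbb B^d$, and use $w(X)\le R\sqrt d$. For (ii), take $N\le2^k$ points in $2\delta\mathbb B^k$. Then $w(X)\le2\delta\sqrt k$, and $N\ge64$ implies $N\ge8(k+1)$. ∎

*Proof of Part (iii).* Choose $x_1,\dots,x_M\in(R-\delta)\mathbb B^d$ at mutual distance at least $3\delta$, and fix a unit vector $e$. Let $\nu_i$ have mass $1$ at $x_i$ and mass $-1/2$ at each of $x_i\pm\delta e$. Then
$$F_{\nu_i}(v,b)=-\tfrac12\big(\delta|v^\top e|-|v^\top x_i+b|\big)_+,\qquad Q(\nu_i)\le\frac{\delta^3\,\mathbb E|v^\top e|^3}{12\lambda}\le\frac{\delta^3}{6\lambda}.$$
For every choice of signs, $\mu=M^{-1}\sum_i\sigma_i\nu_i$ belongs to $\mathcal M(R\mathbb B^d)$. Since $\mathbb E_\sigma Q(\mu)=M^{-2}\sum_iQ(\nu_i)$, some choice has $Q(\mu)\le\delta^3/(6\lambda M)$.

Take $X^\pm=\operatorname{supp}\mu^\pm$. By Lemma 2.1, $\mathbb E\,m_\Phi^2\le nQ(\mu)/4\le n\delta^3/(24\lambda M)$. ∎

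## 4. Conclusion

Up to logarithmic factors, the worst-case width that one random ReLU layer needs to separate $\delta$-separated classes is $(\lambda/R)(R/\delta)^d$ in fixed dimension. For $N$ points in unrestricted dimension, with Gaussian weights, it is $\lambda N/\delta$. The best possible worst-case margin is already attained at these widths, up to a constant in the first case and a logarithmic factor in the second.

Three gaps remain. The powers of the logarithms are not optimized. When $d$ grows, the base of the exponential is located only between $R/\delta$ and $1+2R/\delta$. Finally, we have not shown that the factor $1+\omega^2/\delta^2$ in Theorem 1.4(i) is necessary for infinite sets.

## References

1. N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
2. S. An, F. Boussaid and M. Bennamoun. How can deep rectifier networks achieve linear separability and preserve distances? *ICML*, 2015.
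3. F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.
4. P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inform. Theory* 44, 1998.
5. L. Becchetti, M. Russo and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
6. P. Coles, M. Cerezo and L. Cincio. Strong bound between trace distance and Hilbert–Schmidt distance for low-rank states. *Phys. Rev. A* 100, 2019.
7. T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.
8. S. Dirksen, P. Finke and M. Genzel. Memorization with neural nets: going beyond the worst case. *JMLR* 25, 2024.
9. S. Dirksen, M. Genzel, L. Jacques and A. Stollenwerk. The separation capacity of random neural networks. *JMLR* 23, 2022.
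10. P. Ghosal, S. Mahankali and Y. Sun. Randomly initialized one-layer neural networks make data linearly separable. arXiv:2205.11716, 2022.
11. Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
12. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
13. X. Liu, T. Mao and J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.
14. Y. Liu and J. Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211, 2026.
15. F. Narcowich and J. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory* 64, 1991.
16. G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
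17. M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.
18. N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
19. E. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.
20. A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
21. T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. arXiv:2112.00423, 2021.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
23. J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.* 368, 2020.
24. A. Xu, C. Yaras, P. Wang and Q. Qu. Linearly separable features in shallow nonlinear networks: width scales polynomially with intrinsic data dimension. arXiv:2501.02364, 2025.
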